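\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Rcom}{\mathcal{R}_{\mathrm{complex}}}
\newcommand{\Rada}{\mathcal{R}_{\mathrm{adapt}}}
\newcommand{\Rcal}{\mathcal{R}_{\mathrm{cal}}}
\newcommand{\Rlot}{\mathcal{R}_{\mathrm{lot}}}
\newcommand{\Rfix}{\mathcal{R}_{\mathrm{fix}}}

\title{Pricing Skips When Players Quit:\\ Tight Guarantees for Anonymous Pricing under Arbitrary Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many mobile games let players pay to skip timers, and must price these skips without driving the players away. We study this problem in the repeated-task model of Lundy, Raman, Fu and Leyton-Brown: myopic players share a price-independent value for tasks, differ privately in impatience, and quit when their utility falls below a random threshold. The guarantee those authors give for simple pricing needs a monotone hazard rate and a regular retention distribution. We drop both assumptions and measure simple schemes against the best anonymous ones. The designer knows the two distributions, which are otherwise arbitrary. We show that adaptive menus of partial skips earn at most $3$ times as much as adaptively posting one price per task. Adaptive prices in turn earn at most $e$ times as much as a price sequence fixed in advance, at most $4$ times as much as i.i.d.\ random prices, and at most $1+\ln\frac1{1-\beta}$ times as much as a constant price, where $\beta$ is the designer's discount factor. Each of these four factors is exactly tight. In particular, drawing a fresh random price for every task secures a constant fraction of the optimal anonymous revenue in every instance, while a constant price does not.
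\end{abstract}

\section{Introduction}

Mobile games gross more than \$100 billion a year, although most of them are free to download \citep{lundy}. One of their standard products is the skip: the game makes a player wait for a timer and offers to end the wait for a fee. The offer is repeated, task after task, to players who can leave at any time. A high price earns more from impatient players today but makes them likelier to quit. Each price therefore changes the population that will face the next one.

\citet{lundy} introduced a model of this trade-off. They showed that a simple rule earns a $1/e$ fraction of the revenue available to a designer who knows every player's type, provided that impatience has a monotone hazard rate (MHR) and retention satisfies a regularity condition. MHR forces light tails, whereas the populations that motivate the model get most of their revenue from a few ``whales.'' The assumption cannot just be deleted, since the same paper shows that knowing types can be worth an unbounded factor. This leaves two difficulties, both of which its authors point out. The optimal sequence of prices is hard to describe. And for general distributions there was no way to bound \emph{complex} schemes, in which the price depends on how long the player has already waited.

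We show that simple pricing is approximately optimal for all distributions, once the benchmark is the best anonymous scheme. A designer can simplify by giving up partial skips, by not reacting to churn, by not keeping track of time, and by not varying the price at all. We find the exact worst-case ratio in each of the following comparisons.

\begin{center}
\begin{tabular}{llc}
\toprule
Benchmark & Simpler scheme & Worst-case revenue ratio\\
\midrule
adaptive menus of partial skips & adaptive single prices & $3$\\
adaptive single prices & a sequence fixed in advance & $e$\\
adaptive single prices & i.i.d.\ random prices & $4$\\
adaptive single prices & one constant price & $1+\ln\frac{1}{1-\beta}$\\
\bottomrule
\end{tabular}
\end{center}

Here $\beta$ is the designer's discount factor. As in the repeated-task analysis of Lundy et al., players are myopic, their value for a task does not depend on its price, and the designer knows the distributions. The first and third rows show that random prices with no memory earn at least $1/12$ of the revenue of any complex scheme. The last row shows that no such guarantee is possible unless prices vary.

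The rest of the paper proceeds as follows. Section~\ref{sec:related} discusses related work and Section~\ref{sec:model} sets out the model. Section~\ref{sec:complex} strengthens the known-types upper bound with a term for information rents, and uses it to replace any complex scheme by single prices. It also shows that the ratio for one unrepeated task is exactly $2$. Section~\ref{sec:simple} proves the other three rows. There we show that the factor $e$ extends to players whose values depend on prices, and that the guarantee for random prices survives independent retention draws and exogenous arrivals. Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

The closest work is that of \citet{lundy}, whose model we use. Besides the results above, they give an example in which two skip prices earn $17/15$ times as much as one. Our results do not imply their $1/e$ guarantee, which has a stronger benchmark and stronger assumptions. Other work on selling games and apps considers loot boxes \citep{chen} and pay-per-play pricing with evolving values \citep{chawla}.

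Several papers study users who abandon a platform after a bad experience. \citet{schmit} show that a constant action is optimal when a user's tolerance is either fixed or redrawn independently in each round. When tolerance has both a persistent and a random part, they bound the loss of constant policies for small and for large noise. \citet{benporat} study recommendations to departing users of hidden type, and \citet{cui} study pricing for a pool of returning customers. Our players have both a persistent type and random thresholds, and they can limit their loss by declining to buy.

Partial skips are a form of intertemporal price discrimination \citep{stokey}. Recent work treats private discount rates \citep{yang}, optimal price curves for an impatient buyer \citep{deng}, and private costs of waiting \citep{liu}. These papers concern a single sale, with no retention.

Our question belongs to the study of simple versus optimal mechanisms \citep{hartline} and of adaptivity gaps \citep{dean}. \citet{besbes} prove guarantees of a similar kind for static pricing of reusable resources. We borrow several techniques. Our upper bound sums local incentive constraints, following \citet{myerson}. Using a randomized threshold to meet prescribed ex-ante probabilities is an idea of \citet{alaei}. Poisson sampling was used to bound adaptivity gaps by \citet{asadpour}. Finally, our constant $4$ is the constant of the weighted Hardy inequality \citep{kac,muckenhoupt}, as we explain after Lemma~\ref{lem:hardy}.

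\section{The Model}\label{sec:model}

We follow the repeated-task model for \emph{insensitive} players in Section~5 and Appendix~C of \citet{lundy}. A unit mass of players faces tasks $k=0,1,2,\dots$. Each task has value $1$ and a timer of length $1$. A player has a private, persistent discount factor $\gamma\in(0,1]$. We call her impatience $x=1-\gamma$ her \emph{type}. Types follow an arbitrary distribution $F$ on $[0,1)$.

\begin{definition}
A \emph{menu} is a compact set of options $(t,p)\in[0,1]^2$ that contains $(1,0)$. A player who takes option $(t,p)$ waits for time $t$, then pays $p$ and finishes the task. Her utility is $(1-x)^t(1-p)$. She maximizes her utility in the current task, breaking ties toward higher payments. Her \emph{loss} $\ell\in[0,x]$ is one minus this utility.
\end{definition}

A \emph{single price} $p$ is the menu $\{(1,0),(0,p)\}$. Under it, type $x$ buys if and only if $x\ge p$, and her loss is $\min(x,p)$.

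After each task a threshold, common to all players, is drawn afresh from an arbitrary retention distribution $F_r$. Players whose utility in the task was below the threshold quit for good. Revenue from task $k$ is weighted by $\beta^k$, where $\beta\in[0,1)$. Equivalently, the game ends after each task with probability $1-\beta$. We take this view and combine the two ways of leaving.

\begin{definition}
The \emph{churn function} is $h(\ell)=1-\beta F_r(1-\ell)$. After task $k$ an independent uniform \emph{shock} $U_k\in(0,1)$ is drawn, and a player with loss $\ell$ leaves if $U_k<h(\ell)$. Players who have not left are \emph{active}.
\end{definition}

The churn functions are exactly the non-decreasing, left-continuous functions from $[0,1]$ to $[1-\beta,1]$.

\begin{definition}
A \emph{scheme} offers one menu to all players in each task, chosen as a measurable function of past shocks and private randomness. We write $\Rcom$ for the supremum of expected revenue over all schemes. The suprema over four smaller classes are:
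\begin{itemize}
\item $\Rada$, over schemes that post a single price in every task;
\item $\Rcal$, over \emph{calendars}, which are deterministic sequences of single prices;
\item $\Rlot$, over \emph{lotteries}, which post i.i.d.\ random single prices;
\item $\Rfix$, over single prices that are the same in every task.
\end{itemize}
\end{definition}

A lottery is a random calendar, so $\Rfix\le\Rlot\le\Rcal\le\Rada\le\Rcom$. Past menus and shocks determine all aggregate sales and retention figures, so a scheme may react to these. It may not personalize its offers.

For a given scheme, let $\pi_k(x)$ and $\ell_k(x)$ be the payment and loss of type $x$ under the $k$th menu, and let $a_k(x)$ indicate that she is active in task $k$. Her \emph{lifetime payment} is $\Pi(x)=\E\sum_k a_k(x)\pi_k(x)$, and revenue is $\int\Pi\,dF$. Let $\rho(x)=-\ln(1-x)$.

\begin{lemma}\label{lem:basic}
Suppose that types $x<x'$ choose $(t,p)$ and $(t',p')$ from the same menu. Then $t\ge t'$ and
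\begin{equation}\label{eq:ic}
0\le p'-p\le(1-p)\,\rho(x')\,(t-t').
\end{equation}
In every scheme, $a_k$ is non-increasing in $x$, and every type $x$ satisfies
\begin{equation}\label{eq:once}
\E\sum_k a_k(x)\,h(\ell_k(x))=1.
\end{equation}
\end{lemma}

\begin{proof}
No player pays $1$. Put $q=-\ln(1-p)$ and $q'=-\ln(1-p')$. Type $x$ minimizes $\rho(x)t+q$, and similarly for $x'$, so $\rho(x)(t-t')\le q'-q\le\rho(x')(t-t')$. Hence $t\ge t'$ and $q'\ge q$. Now \eqref{eq:ic} follows from $e^{-q}-e^{-q'}\le e^{-q}(q'-q)$. The utility of every option is non-increasing in $x$, so whenever a type leaves, all higher active types leave too. Finally, \eqref{eq:once} says that type $x$ leaves exactly once.
\end{proof}

Our guarantees hold type by type. The next lemma, proved in Appendix~\ref{app}, lets us check them on finitely many types.

\begin{lemma}\label{lem:finite}
Let $\Pi$ be the lifetime payment of a scheme, let $c\in(0,1]$, and let $\mathcal C$ be a class of single-price schemes. Suppose that for every finite $X\subset(0,1)$ and every $\epsilon>0$, some scheme in $\mathcal C$ has lifetime payment at least $c\,\Pi(x)-\epsilon$ for all $x\in X$. Then the supremum of revenue over $\mathcal C$ is at least $c\int\Pi\,dF$.
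\end{lemma}

\section{Pricing with Partial Skips}\label{sec:complex}

This section has three parts. We first bound the lifetime payments of any complex scheme. We then collect a third of these payments with single prices. Last, we show that a third cannot be improved.

\subsection{A Sharper Upper Bound on Revenue}

A constant price $p\le x$ earns $p/h(p)$ from type $x$. The known-types benchmark of Lundy et al.\ is the best such amount,
\[
L(x)=\max_{0\le p\le x}\ \frac{p}{h(p)}.
\]
The function $p/h(p)$ is upper semicontinuous, so there is a smallest maximizer $s(x)$. For $x<x'$, either $L(x)=L(x')$ and $s(x)=s(x')$, or $L(x)<L(x')$ and $x<s(x')$.

The bound $\Pi\le L$ ignores anonymity. An anonymous scheme can charge higher types more only by making lower types wait, and waiting uses up their lifetimes.

\begin{proposition}\label{prop:chain}
For every scheme, all types $0<x_1<\dots<x_n<1$ and every $i$,
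\[
\Pi(x_i)+x_i\sum_{j>i}\frac{\Pi(x_j)-\Pi(x_{j-1})}{\rho(x_j)}\le L(x_i).
\]
\end{proposition}

\begin{proof}
Fix a task $k$, let $(t_j,p_j)$ be the option chosen by $x_j$, and let $\ell=\ell_k(x_i)$. Summing \eqref{eq:ic} gives $\sum_{j>i}(p_j-p_{j-1})/\rho(x_j)\le(1-p_i)t_i$. Since $(1-x_i)^{t_i}\le1-t_ix_i$, we have $\ell\ge p_i+x_i(1-p_i)t_i$. As $\ell\le x_i$,
\[
p_i+x_i\sum_{j>i}\frac{p_j-p_{j-1}}{\rho(x_j)}\le\ell\le L(x_i)\,h(\ell).
\]
For $j>i$, Lemma~\ref{lem:basic} gives $a_k(x_j)p_j-a_k(x_{j-1})p_{j-1}\le a_k(x_i)(p_j-p_{j-1})$. Multiply the display by $a_k(x_i)$, sum over $k$, take expectations and apply \eqref{eq:once}.
\end{proof}

\subsection{One Price per Task}

\begin{theorem}\label{thm:three}
For all $F$, $F_r$ and $\beta$, we have $\Rcom\le3\,\Rada$.
\end{theorem}

\begin{proof}
Fix a scheme with lifetime payment $\Pi$ and a finite set $X\subset(0,1)$. By Lemma~\ref{lem:finite}, it suffices to collect $\Pi(x)/3$ from each $x\in X$ with single prices. We may assume that $\Pi$ is positive somewhere on $X$. We choose the prices, then their probabilities, then the scheme, and finally count payments.

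\emph{Prices.} Call $x\in X$ a record if $\Pi(x)$ is positive and exceeds $\Pi(x')$ for all smaller $x'\in X$. Among records with the same value of $L$, keep only the largest. This leaves $x_1<\dots<x_n$. Write $\Pi_j=\Pi(x_j)$, $L_j=L(x_j)$, $s_j=s(x_j)$, $\Pi_0=0$ and $s_{n+1}=1$. The sequences $\Pi_j$ and $L_j$ are strictly increasing, $\Pi_j\le L_j$, and $s_j\le x_j<s_{j+1}$.

Call $[s_j,s_{j+1})$ \emph{block} $j$. If $x\in X$ and $\Pi(x)>0$, some record $x'\le x$ has $\Pi(x')\ge\Pi(x)$. The kept record $x_j$ with $L_j=L(x')$ then has $s_j\le x$ and $\Pi_j\ge\Pi(x)$. So $x$ lies in block $j$ or a higher block. It is therefore enough to collect $\Pi_j/3$ from every type in block $j$, for every $j$.

\emph{Probabilities.} Let $w_j=h(s_j)=s_j/L_j$ for $j\le n$, and let $w_{n+1}=x_n/L_n$. Since $x_j/L_j\le h(x_j)$, we have $w_j\le x_j/L_j\le w_{j+1}$ for all $j\le n$. Define
\[
\kappa_j=\frac{w_j}{w_{j+1}},\qquad
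\delta_j=\frac{\Pi_j-\Pi_{j-1}}{L_j},\qquad
u_j=1-\kappa_j(1-\delta_j),\qquad
d_j=w_{j+1}\sum_{l=j+1}^n\frac{u_l}{w_l}.
\]
Then $0<\delta_j\le u_j\le1$, $d_n=0$ and $d_{j-1}=u_j+\kappa_jd_j$. We have $1/x=1+1/(e^{\rho(x)}-1)\le1+1/\rho(x)$, and so
\[
\frac{u_l}{w_l}=\frac1{w_l}-\frac1{w_{l+1}}+\frac{\delta_l}{w_{l+1}}
\le\frac1{w_l}-\frac1{w_{l+1}}+(\Pi_l-\Pi_{l-1})+\frac{\Pi_l-\Pi_{l-1}}{\rho(x_l)}.
\]
Sum over $l>j$. Using $\Pi_n\le L_n\le1/w_{n+1}$ and Proposition~\ref{prop:chain}, we get $(d_j-1)/w_{j+1}\le(L_j-\Pi_j)/x_j$. Multiplying by $w_j\le x_j/L_j$ gives
\begin{equation}\label{eq:slack}
\kappa_j(d_j-1)\le1-\Pi_j/L_j\qquad(1\le j\le n).
\end{equation}
It follows that $d_{j-1}=1+\kappa_j(d_j-1)+\kappa_j\delta_j\le2-\Pi_j/L_j+\delta_j\le2$. Thus every $d_j$ is at most $2$.

\emph{The scheme.} The designer passes through stages $j=n,n-1,\dots,1$. At stage $j$ she either moves on at once or runs \emph{phase} $j$, which posts $s_j$ until the first task whose shock is below $w_j$. After stage $1$ she posts price $0$ forever. Let $I_j$ be the event that no shock before stage $j$ was below $w_{j+1}$. On $I_j$, every type in block $j$ is active at the start of stage $j$. She runs phase $j$ only on $I_j$, and with total probability exactly $u_j/3$.

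We check by downward induction that this is possible. The event $I_j$ fails exactly when some phase $l>j$ ends with a shock below $w_{j+1}$. At most one phase does so, because such a shock rules out phases $l-1,\dots,j+1$. The last shock of phase $l$ is uniform on $(0,w_l)$. Hence
\[
\Pr[I_j]=1-\sum_{l>j}\frac{u_l}{3}\cdot\frac{w_{j+1}}{w_l}=1-\frac{d_j}3\ge\frac13\ge\frac{u_j}3.
\]

It remains to say on which part of $I_j$ the phase is run. At stage $j$, the \emph{seniority} of a history in $I_j$ is the largest $m\ge j$ such that $I_m$ occurred and no phase was run in stages $m,\dots,j+1$. The designer selects histories in decreasing order of seniority, randomizing at the cutoff, until their probability is $u_j/3$.

\emph{Payments.} Fix a type in block $j$. At a stage $l\le j$, the histories of seniority at least $j$ are exactly those in $I_j$ on which no phase was run in stages $j,\dots,l+1$. So phases $j,j-1,\dots$ are run on disjoint parts of $I_j$ until $I_j$ is used up. On the part given to phase $l$, our type is active when the phase starts and buys throughout it. She pays $s_l/w_l=L_l$ in expectation.

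If $I_j$ is never used up, she pays at least $\frac13\sum_{l\le j}u_lL_l\ge\frac13\sum_{l\le j}\delta_lL_l=\Pi_j/3$. If it is used up at stage $i$, she pays at least $B_j/3$, where
\[
B_j=(3-d_j)\lambda+\sum_{l=i+1}^ju_l(L_l-\lambda),\qquad\lambda=L_i.
\]
We fix $i$ and prove $B_j\ge\Pi_j$ for all $j\ge i$ by induction. For $j=i$ this follows from $d_i\le2$ and $L_i\ge\Pi_i$. For $j>i$, the recursion for $d_{j-1}$ gives
\[
(B_j-\Pi_j)-(B_{j-1}-\Pi_{j-1})=(1-\kappa_j)\bigl[(1-\delta_j)L_j-d_j\lambda\bigr].
\]
If the bracket is non-negative, we are done. Otherwise put $\bar d=\max(d_j,1)\in[1,2]$ and $b=2-\bar d-\delta_j$. By \eqref{eq:slack} and $\Pi_j\le L_j$,
\[
\Pi_j/L_j\le1-\kappa_j(\bar d-1)=u_j+\kappa_jb.
\]
Also $3-\bar d-u_j=(2-\bar d)+\kappa_j(\bar d-1)+\kappa_jb\ge\kappa_j(1+b)$. Keeping only the last term of the sum in $B_j$, we obtain
\[
B_j-\Pi_j\ge(3-\bar d-u_j)\lambda-\kappa_jbL_j\ge\kappa_j\bigl[\lambda-b(L_j-\lambda)\bigr].
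\]
This is non-negative if $b\le0$. If $b>0$, then $b\le1-\delta_j$ and $(1-\delta_j)L_j<\bar d\lambda$ give
\[
b(L_j-\lambda)\le(1-\delta_j)(L_j-\lambda)<(\bar d-1+\delta_j)\lambda=(1-b)\lambda\le\lambda.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:two}
For one unrepeated task, that is, for $\beta=0$, we have $\Rcom\le2\,\Rfix$ for every $F$.
\end{corollary}

\begin{proof}
Now $h\equiv1$. In the proof above, $s_j=L_j=x_j$, $w_j=\kappa_j=1$ and $u_j=\delta_j$, so $\sum_j\delta_j=d_0\le2$. Post $x_j$ with probability $\delta_j/2$, and post $0$ otherwise. Every type in block $j$ pays $\Pi_j/2$ in expectation. Apply Lemma~\ref{lem:finite}, and note that $\Rlot=\Rfix$ when there is one task.
\end{proof}

\subsection{What Partial Skips Can Gain}

A menu can do three things at once. It can sell instant completion to whales and a slightly slower skip to moderate spenders. It can also shorten the timer for free, so that the most patient players stay and pay later. The next example shows that single prices may achieve only one of these.

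\begin{theorem}\label{thm:threetight}
The factor $3$ in Theorem~\ref{thm:three} and the factor $2$ in Corollary~\ref{cor:two} cannot be lowered.
\end{theorem}

\begin{proof}
Let $\eta>0$ be small. Take types $x_1=\eta^3$, $x_2=\eta$ and $x_3=1-\eta^{1/\eta}$, with masses $\eta^{-2}$, $\eta^{-1}$ and $1$. Normalizing the masses does not affect ratios. Let $s=1-(1-x_1)^{1-\eta}$, so that $(1-\eta)x_1\le s<x_1$. Let $\beta=1-\eta$, and let $h(\ell)=\eta$ for $\ell\le s$ and $h(\ell)=1$ otherwise.

In the first task, offer the options $(1,0)$, $(1-\eta,0)$, $(\eta,(1-2\eta)\eta)$ and $(0,1-\eta)$. Type $x_3$ gets utility at most $\eta$ from any option with $t\ge\eta$, so she pays $1-\eta$. Type $x_2$ pays at least $(1-2\eta)\eta$, because $(1-\eta)^{1-2\eta}\le1-(1-2\eta)\eta$. Type $x_1$ has loss at most $s$ and stays with probability $1-\eta$. Afterwards, post $s$ forever. The revenue is at least $(1-\eta)+(1-2\eta)+(1-\eta)^2$, which tends to $3$.

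Now let $C=1+\eta+\eta^2$. In one task, a single price $p\le s$ earns at most $\eta C$, and a price $p>s$ earns at most $C$. In both cases this is $C\,h(\min(x_1,p))$. Nothing is earned once $x_1$ has left, so \eqref{eq:once} gives $\Rada\le C$.

For one task, delete $x_1$ and set $\beta=0$. The same menu earns at least $2-3\eta$, while a single price earns at most $1+\eta$.
\end{proof}

\section{Pricing without Adaptivity}\label{sec:simple}

The scheme in Theorem~\ref{thm:three} reacts to who has left. We now bound what a designer loses by using a calendar, a lottery or a constant price. We then give one family of instances on which all three bounds are tight.

\subsection{Calendar Pricing}

The first bound uses only that less patient players leave first. It therefore also covers the price-sensitive and fully-sensitive players of \citet{lundy}. For these players a task has a value $v(p)\ge0$ that depends on the posted price, and possibly on the prior $F$. Their utility is $\max\{(1-x)v(p),\,v(p)-p\}$.

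\begin{theorem}\label{thm:e}
For all $F$, $F_r$ and $\beta$, we have $\Rada\le e\,\Rcal$. The same holds for price-sensitive and fully-sensitive players.
\end{theorem}

\begin{proof}
At price $p$, let $\pi(p,x)$ be the payment of type $x$ and $c(p,x)$ her probability of leaving. For all three kinds of player, $c(p,x)$ is non-decreasing in $x$. So the set of active types is always an initial segment of $[0,1)$.

Fix a single-price scheme. Let $\sigma$ be the measure that counts the expected number of tasks with price $p$ and non-empty active set $A$. Its total mass $M$ is at most $1/(1-\beta)$. Each type $x$ leaves exactly once, so
\[
\int_{A\ni x}c(p,x)\,d\sigma=1,\qquad\int_{A\ni x}\pi(p,x)\,d\sigma=\Pi(x).
\]
Draw a Poisson number $N$ with mean $M$, and then $N$ independent pairs $(p,A)$ from $\sigma/M$. Post their prices in decreasing order of $A$, followed by zeros. This is a random calendar.

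The pairs with $A\ni x$ form a prefix of the calendar. Type $x$ reaches any one of them with probability at least the product of $1-c(p,x)$ over all the others in the prefix. Her expected payment is thus at least
\[
\sum_{N\ge1}e^{-M}\frac{M^N}{N!}\cdot N\cdot\frac{\Pi(x)}M\Bigl(1-\frac1M\Bigr)^{N-1}=\frac{\Pi(x)}e.
\]
Integrate over $x$, and fix a realization of the calendar that does at least as well as the average.
\end{proof}

\subsection{Lottery Pricing}

A calendar can serve impatient players first and patient players later. A lottery has to serve them all at the same time. With price distribution $\mu$, the lifetime payment of type $x$ is her expected payment per task divided by her probability of leaving:
\begin{equation}\label{eq:lot}
\Pi_\mu(x)=\frac{\int_{[0,x]}p\,d\mu(p)}{\int h(\min(x,p))\,d\mu(p)}.
\end{equation}
Each price in the lottery shortens the lifetimes of types that the other prices are meant for. The following lemma shows that these effects can always be balanced.

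\begin{lemma}\label{lem:hardy}
Let $0<z_1\le\dots\le z_n$ and $x_1,\dots,x_n\ge0$. Suppose that numbers $\sigma_{jm}\ge0$, for $1\le j\le m\le n$, satisfy
\begin{equation}\label{eq:budget}
\sum_{j\le i\le m}z_j\sigma_{jm}+z_i\sum_{i<j\le m}\sigma_{jm}\le1\qquad\text{for every }i,
\end{equation}
where the sums range over pairs $(j,m)$. Then there is a probability vector $\mu$ such that, for every $i$,
\begin{equation}\label{eq:goal}
\sum_{j\le i}\mu_jx_j\ \ge\ \frac14\Bigl(\sum_{j\le i\le m}\sigma_{jm}x_j\Bigr)\Bigl(\sum_j\mu_jz_{\min(i,j)}\Bigr).
\end{equation}
\end{lemma}

When $\sigma$ is supported on the diagonal, the lemma follows from the weighted Hardy inequality \citep{kac,muckenhoupt}. That inequality bounds the spectral radius of the matrix $(\sigma_{ii}z_{\min(i,j)})$ by $4\max_iz_i\sum_{j\ge i}\sigma_{jj}$, and one can take $\mu$ to be a Perron vector. The off-diagonal terms represent prices that sell to many types at once. We give a direct proof that handles them with the same constant.

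\begin{proof}
Assume $\sigma\ne0$, as otherwise there is nothing to prove. The inequalities \eqref{eq:goal} are linear and homogeneous in $\mu$. By the minimax theorem and continuity, it suffices to fix weights $\omega_1,\dots,\omega_n>0$ and find a non-zero $\mu\ge0$ that satisfies their $\omega$-weighted sum.

Let $\Omega_i=\sum_{l\ge i}\omega_l$, $z_0=0$ and $H_n=1$. For $i=n,\dots,1$ and $m\ge i$, define
\[
g_{im}=\frac1{\Omega_i}\sum_{l=i}^m\omega_lH_l,\qquad
\mu_i=\frac14\sum_{m\ge i}\sigma_{im}g_{im},\qquad
H_{i-1}=H_i-(z_i-z_{i-1})\sum_{j\ge i}\mu_j.
\]
We will show that $H_n,\dots,H_0$ are all positive. Then $\mu$ is non-negative and non-zero, and $H_i=H_0+\sum_j\mu_jz_{\min(i,j)}\ge\sum_j\mu_jz_{\min(i,j)}$. The weighted inequality follows, since
\[
\sum_i\omega_i\sum_{j\le i}\mu_jx_j=\sum_j\Omega_j\mu_jx_j=\frac14\sum_i\omega_iH_i\sum_{j\le i\le m}\sigma_{jm}x_j.
\]

To prove positivity, we track the following quantities at stage $i$:
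\[
H=H_i,\qquad T=z_i\sum_{j>i}\mu_j,\qquad D=z_i\sum_{i<j\le m}\sigma_{jm},\qquad G=g_{in}.
\]
We also keep a list of the pairs $(j,m)$ with $j\le i\le m$. Each has a weight $y=z_j\sigma_{jm}$ and a label $g=g_{im}\in[0,G]$. With sums taken over the list, \eqref{eq:budget} says that $D+\sum y\le1$. We claim that $H>0$ and
\begin{align}
4T+\sum y\,(g-H)^+&\le(1+D)H,\label{eq:inv1}\\
4T+\sum y\,g+2G&\le4H.\label{eq:inv2}
\end{align}
At stage $n$ we have $T=D=0$ and $g=G=H=1$, so the claim holds. We pass from stage $i$ to stage $i-1$ in three moves, each of which preserves the claim and the bound $D+\sum y\le1$.

First, remove the pairs with $j=i$ from the list. For each of them, add $yg/4$ to $T$ and $y$ to $D$. Now $T=z_i\sum_{j\ge i}\mu_j$. The left side of \eqref{eq:inv2} does not change. Each removed pair raises the left side of \eqref{eq:inv1} by $y\min(g,H)$ and its right side by $yH$. After this move, put $J=H-T$. From \eqref{eq:inv1} and $D\le1$ we get $T\le H/2\le J$. From \eqref{eq:inv2} we get $G\le2J$.

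Second, let $\kappa=z_{i-1}/z_i$. Replace $T$ by $\kappa T$, $D$ by $\kappa D$, and $H$ by
\[
H'=H_{i-1}=\kappa H+(1-\kappa)J>0.
\]
The difference $H-T$ does not change, so \eqref{eq:inv2} is preserved. By convexity and $g\le2J$, we have $(g-H')^+\le\kappa(g-H)^++(1-\kappa)J$. The new left side of \eqref{eq:inv1} is therefore at most
\[
\kappa(1+D)H+(1-\kappa)(1-D)J.
\]
The new right side, $(1+\kappa D)H'$, exceeds this by $(1-\kappa)D(J-\kappa T)\ge0$. If $i=1$, we have shown $H_0>0$ and we stop.

Third, add the pairs with $m=i-1$ to the list, with label $0$. This changes neither inequality, and $D+\sum y\le1$ holds by \eqref{eq:budget} for $i-1$. Now replace every label $g$ by $(1-\alpha)g+\alpha H$, where $\alpha=\omega_{i-1}/\Omega_{i-1}$, and do the same to $G$. This produces stage $i-1$. The left sides of both inequalities are convex in $\alpha$, and both hold at $\alpha=0$, so it suffices to check $\alpha=1$. There \eqref{eq:inv1} reads $4T\le(1+D)H$, which follows from the case $\alpha=0$. The left side of \eqref{eq:inv2} is then at most $(1+D)H+(1-D)H+2H=4H$.
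\end{proof}

\begin{theorem}\label{thm:four}
For all $F$, $F_r$ and $\beta$, we have $\Rada\le4\,\Rlot$.
\end{theorem}

\begin{proof}
Fix a single-price scheme, a finite set $X\subset(0,1)$ and $\epsilon>0$. Extend $X$ to a grid $0=x_1<\dots<x_n<1$ whose gaps, including $1-x_n$, are at most $\epsilon$. Put $z_i=h(x_i)$. For $j\le m$, let $\sigma_{jm}$ be the expected number of tasks in which the price rounds down to $x_j$ and the highest active grid type is $x_m$.

In such a task, a type $x_i$ with $i\le m$ leaves with probability at least $z_{\min(i,j)}$. So \eqref{eq:once} implies \eqref{eq:budget}. She buys only if $j\le i$, and then pays at most $x_j+\epsilon$. Hence
\[
\Pi(x_i)\le\sum_{j\le i\le m}\sigma_{jm}x_j+\frac{\epsilon}{1-\beta}.
\]
Take $\mu$ from Lemma~\ref{lem:hardy} and post $x_j$ with probability $\mu_j$. By \eqref{eq:lot}, $\Pi_\mu(x_i)\ge\frac14\bigl(\Pi(x_i)-\frac{\epsilon}{1-\beta}\bigr)$ for every $i$. Apply Lemma~\ref{lem:finite}.
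\end{proof}

A lottery uses neither the date nor the history. Its guarantee thus survives changes to how players arrive and how their thresholds are related. This includes independently drawn thresholds, which Lundy et al.\ studied by simulation.

\begin{corollary}\label{cor:twelve}
For all $F$, $F_r$ and $\beta$, we have $\Rcom\le12\,\Rlot$ and $\Rcom\le3e\,\Rcal$. The factor $12$ also holds, for each cohort, in the following setting. A continuum of players arrives in cohorts of exogenous sizes, each with type distribution $F$. In each task their thresholds have marginal $F_r$ and are independent of types and of the past, but may be correlated across players in any way. The designer observes aggregate behavior and may offer each cohort its own menu.
\end{corollary}

\begin{proof}
The first sentence combines Theorems~\ref{thm:three}, \ref{thm:e} and~\ref{thm:four}. In the extended setting, one player does not affect aggregates. Her menus and thresholds are thus jointly independent of her type, and each threshold is independent of everything before it. Her experience is therefore that of some scheme. Discounted to her arrival, she pays at most $\Rcom$ in expectation. Under a lottery, her payment is still given by \eqref{eq:lot}.
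\end{proof}

\subsection{Constant Pricing}

For the rest of the section, write $R=\ln\frac1{1-\beta}$.

\begin{theorem}\label{thm:log}
For all $F$, $F_r$ and $\beta$, we have $\Rada\le(1+R)\,\Rfix$.
\end{theorem}

\begin{proof}
Fix a single-price scheme. Let $\tau$ be the measure on $[0,1)$ that counts the expected number of tasks in which price $p$ is posted while type $p$ is active. Other tasks earn nothing. A counted task earns at most $pF([p,1))\le h(p)\Rfix$. By \eqref{eq:once}, $h(x)\,\tau([x,1))\le1$ for every $x$. Hence $\tau\{h>z\}\le\min(1/z,\,1/(1-\beta))$, and
\[
\int h\,d\tau=\int_0^1\tau\{h>z\}\,dz\le1+R.\qedhere
\]
\end{proof}

\subsection{Matching Lower Bounds}

The hard instances have many tiers of players. Each tier has the same total lifetime value, and tiers that spend more also quit sooner.

\begin{theorem}\label{thm:tight}
For every $\beta\in(0,1)$ and $\epsilon>0$ there are finitely supported $F$ and $F_r$ such that, in suitable units,
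\[
\Rada\ge1+R-\epsilon,\qquad\Rcal\le2+\frac Re,\qquad\Rlot\le1+\frac R4,\qquad\Rfix\le1.
\]
Hence Theorem~\ref{thm:log} is tight for every $\beta$, and Theorems~\ref{thm:e} and~\ref{thm:four} are tight as $\beta\to1$.
\end{theorem}

\begin{proof}
Take $n$ large and $\eta$ small. For $j=1,\dots,n$, let
\[
z_j=e^{-R(n-j)/(n-1)},\qquad x_j=\eta^{\,n+1-j}z_j,
\]
and give type $x_j$ mass $(1-\eta)z_j/x_j$. Let $h=z_1=1-\beta$ on $[0,x_1]$, $h=z_j$ on $(x_{j-1},x_j]$, and $h=1$ above $x_n$. Rounding a price up to the next $x_j$, or down to $x_n$ if it is larger, changes no player's probability of leaving and loses no revenue. So we may assume that all prices lie in $\{x_1,\dots,x_n\}$. The masses decrease geometrically with ratio $\eta$. A task with price $x_j$ thus earns at most $z_j$ if $x_j$ is active, and nothing otherwise. In particular, $\Rfix\le1$.

\emph{Adaptive prices.} Always post the highest active $x_j$. For $j<n$, this price is reached exactly when $x_j$ survives the shock that removes $x_{j+1}$, which has probability $1-z_j/z_{j+1}$. Once reached, a price earns at least $1-\eta$ in expectation. The revenue is at least $(1-\eta)\bigl(1+(n-1)(1-e^{-R/(n-1)})\bigr)$, which tends to $1+R$.

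\emph{Lotteries.} Let $H(z)=\sum_j\mu_j\min(z,z_j)$. The revenue is at most $\sum_jz_j\mu_j/H(z_j)$. Consider
\[
\phi(z)=\frac{z\sum_{j:z_j>z}\mu_j}{H(z)}.
\]
This function equals $1$ below $z_1$ and $0$ at $z=1$. At $z_j$ it drops by $z_j\mu_j/H(z_j)$. Elsewhere $z\phi'=\phi(1-\phi)\le1/4$. So the drops sum to at most $1+R/4$.

\emph{Calendars.} Let $\zeta_k=z_j$ if task $k$ has price $x_j$, and put
\[
S_k(z)=\prod_{l<k}\bigl(1-\min(z,\zeta_l)\bigr),\qquad
P_k(z)=\prod_{l<k:\ \zeta_l\le z}(1-\zeta_l).
\]
The revenue is at most $\sum_k\zeta_kS_k(\zeta_k)$. The function $S_k$ is continuous, with $S_k(1)=P_k(1)$. Between breakpoints it equals $P_k(z)(1-z)^N$, where $P_k(z)$ and the integer $N\ge0$ are constant. Moreover,
\[
Nz(1-z)^{N-1}=Nz(1-z)^N+z\cdot Nz(1-z)^{N-1}\le1/e+z.
\]
Thus $-S_k'(z)\le(1+\frac1{ez})P_k(z)$, and so $S_k(\zeta)\le\Phi_k(\zeta)$, where
\[
\Phi_k(\zeta)=P_k(1)+\int_\zeta^1\Bigl(1+\frac1{ez}\Bigr)P_k(z)\,dz.
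\]
Task $k$ multiplies $P_k(z)$ by $1-\zeta_k$ for $z\ge\zeta_k$ and leaves it unchanged elsewhere. Therefore
\[
\Phi_k(z_1)-\Phi_{k+1}(z_1)=\zeta_k\Phi_k(\zeta_k)\ge\zeta_kS_k(\zeta_k).
\]
Summing over $k$ bounds the revenue by $\Phi_0(z_1)\le2+R/e$.
\end{proof}

In these instances churn lets an anonymous designer discriminate. Big spenders do not last long at a price aimed at them, so that price needs to be posted only rarely, and it costs the longer-lived tiers little. A lottery can exploit this difference in lifetimes, while a constant price must settle for one tier.

\section{Conclusion}\label{sec:conclusion}

When task values do not depend on prices, simple skip pricing is within a constant factor of the best anonymous scheme under any distributions of impatience and retention. Partial skips, adaptivity and memory are each worth a bounded factor. Variation in prices can be worth an unbounded one. Several questions remain.

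\subsection{Combined Constants}

Our four ratios are exact, but their products need not be. We know only that the worst case of $\Rcom/\Rlot$ lies between $4$ and $12$, and that of $\Rcom/\Rcal$ between $3$ and $3e$. Our tight examples use discrete distributions, and restricted classes of retention distributions may admit smaller ratios.

\subsection{Richer Games}

Corollary~\ref{cor:twelve} does not cover viral growth, where current players recruit new ones and even non-payers are worth retaining. For players whose values depend on prices, we have proved only the calendar guarantee. We have also left aside personalized offers, forward-looking players and private task values. Each of these changes what the best scheme can do, and would call for a new version of Proposition~\ref{prop:chain}.

\begin{thebibliography}{99}

\bibitem[Alaei(2014)]{alaei}
S.~Alaei. 2014. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. \emph{SIAM Journal on Computing} 43(2).

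\bibitem[Asadpour and Nazerzadeh(2016)]{asadpour}
A.~Asadpour and H.~Nazerzadeh. 2016. Maximizing stochastic monotone submodular functions. \emph{Management Science} 62(8).

\bibitem[Ben-Porat et~al.(2022)]{benporat}
O.~Ben-Porat, L.~Cohen, L.~Leqi, Z.~C. Lipton, and Y.~Mansour. 2022. Modeling attrition in recommender systems with departing bandits. In \emph{AAAI}.

\bibitem[Besbes et~al.(2022)]{besbes}
O.~Besbes, A.~N. Elmachtoub, and Y.~Sun. 2022. Static pricing: Universal guarantees for reusable resources. \emph{Operations Research} 70(2).

\bibitem[Chawla et~al.(2014)]{chawla}
S.~Chawla, N.~R. Devanur, A.~Karlin, and B.~Sivan. 2014. How to sell an app: Pay-per-play or buy-it-now? arXiv:1411.1381.

\bibitem[Chen et~al.(2021)]{chen}
N.~Chen, A.~N. Elmachtoub, M.~L. Hamilton, and X.~Lei. 2021. Loot box pricing and design. \emph{Management Science} 67(8).

\bibitem[Cui et~al.(2023)]{cui}
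T.~Cui, S.~Jia, and T.~Lavastida. 2023. From stream to pool: Pricing under the law of diminishing marginal utility. arXiv:2310.19220.

\bibitem[Dean et~al.(2008)]{dean}
B.~C. Dean, M.~X. Goemans, and J.~Vondr\'ak. 2008. Approximating the stochastic knapsack problem: The benefit of adaptivity. \emph{Mathematics of Operations Research} 33(4).

\bibitem[Deng et~al.(2021)]{deng}
Y.~Deng, J.~Mao, B.~Sivan, and K.~Wang. 2021. Optimal pricing schemes for an impatient buyer. arXiv:2106.02149.

\bibitem[Hartline and Roughgarden(2009)]{hartline}
J.~D. Hartline and T.~Roughgarden. 2009. Simple versus optimal mechanisms. In \emph{ACM Conference on Electronic Commerce}.

\bibitem[Kac and Krein(1958)]{kac}
I.~S. Kac and M.~G. Krein. 1958. Criteria for the discreteness of the spectrum of a singular string. \emph{Izv.\ Vyssh.\ Uchebn.\ Zaved.\ Mat.}, no.~2.

\bibitem[Liu et~al.(2023)]{liu}
Z.~Liu, L.~Shan, and Z.~Wang. 2023. Optimal pricing schemes for identical items with time-sensitive buyers. arXiv:2304.08053.

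\bibitem[Lundy et~al.(2023)]{lundy}
T.~Lundy, N.~Raman, H.~Fu, and K.~Leyton-Brown. 2023. Pay to (not) play: Monetizing impatience in mobile games. arXiv:2312.10205.

\bibitem[Muckenhoupt(1972)]{muckenhoupt}
B.~Muckenhoupt. 1972. Hardy's inequality with weights. \emph{Studia Mathematica} 44.

\bibitem[Myerson(1981)]{myerson}
R.~B. Myerson. 1981. Optimal auction design. \emph{Mathematics of Operations Research} 6(1).

\bibitem[Schmit and Johari(2018)]{schmit}
S.~Schmit and R.~Johari. 2018. Learning with abandonment. In \emph{ICML}. arXiv:1802.08718.

\bibitem[Stokey(1979)]{stokey}
N.~L. Stokey. 1979. Intertemporal price discrimination. \emph{Quarterly Journal of Economics} 93(3).

\bibitem[Yang(2021)]{yang}
F.~Yang. 2021. Costly multidimensional screening. arXiv:2109.00487.

\end{thebibliography}

\appendix
\section{Proof from Section~\ref{sec:model}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
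By Lemma~\ref{lem:basic}, each function $a_k\pi_k$ has total variation at most $2$, and it vanishes once the game has ended. So $\Pi$ has bounded variation, as does $h$. We can therefore split $(0,1)$ into finitely many intervals, some of them single points, on each of which $\Pi$ and $h$ vary by at most $\epsilon$. Choose a representative in each interval so that the types lying below their own representative have total mass at most $\epsilon$. Let $X$ be the set of representatives, and let $\Pi'$ be the lifetime payment of the scheme that the hypothesis provides.

Let $x$ be a type with representative $x'\le x$. While both are active, $x$ pays at least as much as $x'$. In each task, the probability that $x$ leaves and $x'$ stays is $h(\min(x,p))-h(\min(x',p))\le\epsilon$. So they are ever separated with probability at most $\epsilon/(1-\beta)$, after which $x'$ pays at most $1/(1-\beta)$ in expectation. Hence
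\[
\Pi'(x)\ge\Pi'(x')-\frac{\epsilon}{(1-\beta)^2}\ge c\,\Pi(x)-2\epsilon-\frac{\epsilon}{(1-\beta)^2}.
\]
Type $0$ never pays, and the other excluded types contribute at most $\epsilon/(1-\beta)$ to $\int\Pi\,dF$. Integrate and let $\epsilon\to0$.
\end{proof}

\end{document}
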